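# From Linear to Quadratic Decision Rules: A Square-Root-Logarithmic Guarantee for Joint Chance Constraints with Fixed Recourse and Independent Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage linear optimization with fixed recourse and a joint chance constraint on $m$ rows. We give a semidefinite program over quadratic decision rules that is safe at risk level $\epsilon$. It accepts every first stage decision that some non-anticipative policy can protect, at the same risk, against disturbances amplified by a factor $O(\sqrt{\log(m/\epsilon)})$. The factor does not depend on the numbers of stages, variables or disturbances. We assume independent disturbances whose forward and backward deviations are within a fixed multiple of their standard deviations, and a risk level below a threshold depending on that multiple. For normal disturbances, any fixed risk level below $1/2$ is allowed. For normal disturbances and a sufficiently small fixed risk level, the order $\sqrt{\log m}$ cannot be improved by polynomial rules of any fixed degree, nor, under the Exponential Time Hypothesis, by any polynomial time algorithm. Linear decision rules can lose a factor of order $\log m$.

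## 1 Introduction

Many decisions under uncertainty are revised as the data arrive and are judged by the probability that all requirements are met. We consider the model

$$
\begin{aligned}
Z_\epsilon=\min\quad & c'x\\
\text{s.t.}\quad & \mathrm P\big(b(x)+D(x)\tilde z+Bw(\tilde z)\ge 0\big)\ge 1-\epsilon,\\
& x\in X,\qquad w_t(z)=w_t(z_1,\dots,z_t),\quad t=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $X$ is a polyhedron, $b(x)\in\Re^m$ and $D(x)\in\Re^{m\times N}$ are affine in $x$, and the recourse matrix $B$ is fixed. The primitive uncertainties $\tilde z_1,\dots,\tilde z_N$ are revealed in order. A *policy* $w=(w_1,\dots,w_N)$ consists of arbitrary Borel vector functions of the observed data. Some $w_t$ may be empty, so static and two stage problems are included.

Chen, Sim, Sun and Teo [9] treat a two stage resource allocation problem of this form by making two approximations. They restrict the recourse to a linear decision rule, following [2, 10]. They then replace the joint chance constraint by a convex condition that improves on Bonferroni's inequality. Zymler, Kuhn and Rustem [26] showed that the second step can be made exact under moment ambiguity if its multipliers are optimized. These results leave open how much is lost against the true optimum of (1), and whether another tractable method would lose less.

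We measure the loss by the amplitude of the disturbances, as in Ben-Tal and Nemirovski [3]. Let

$$
\mathcal F(\rho,\epsilon)\triangleq\big\{x\in X:\ \mathrm P\big(b(x)+\rho D(x)\tilde z+Bw(\tilde z)\ge0\big)\ge1-\epsilon\ \text{ for some policy } w\big\}.
$$

An approximation has *tightness factor* $\rho$ if its feasible set lies in $\mathcal F(1,\epsilon)$ and contains $\mathcal F(\rho,\epsilon)$. For normal data without recourse, the Bonferroni approximation [20] has factor $\Phi^{-1}(1-\epsilon/m)/\Phi^{-1}(1-\epsilon)$. For fixed $\epsilon<1/2$ this is of order $\sqrt{\log m}$.

Recourse makes the question harder. Shapiro and Nemirovski [22] discuss the intractability of multistage problems and view linear rules as a computational compromise. In two stage worst case models, linear rules can lose a factor polynomial in $m$ [4], although El Housni and Goyal [13] obtain an $O(\log n/\log\log n)$ ratio for $n$ variables, budgeted uncertainty sets and nonnegative recourse. Exact optimality is known under special structure; see Murthy and Padmanabhan [19]. In stochastic models, dual decision rules bound the loss instance by instance [12, 17]. Guigues and Henrion [15] develop the computation of projected linear rules under dynamic joint chance constraints. Polynomial rules and their semidefinite formulations appear in [1, 5]. We know of no earlier result that attains the order $\sqrt{\log m}$ against all policies in Model (1).

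The contributions of this paper are as follows.

1. We give a semidefinite program over quadratic rules with tightness factor $O(\sqrt{\log(m/\epsilon)})$, for independent sub-Gaussian data and $\epsilon$ below an explicit threshold (Theorem 2). For fixed $\epsilon$, allowing any number of recourse stages therefore does not change the order of the static guarantee.
2. For normal data and small fixed $\epsilon$, we show that rules of any fixed degree can lose a factor of order $\sqrt{\log m}$, and that linear rules can lose a factor of order $\log m$ (Theorem 3).
3. Under the Exponential Time Hypothesis, we show that for normal data and fixed $\epsilon<1/2$ no polynomial time algorithm has factor $o(\sqrt{\log m})$ (Theorem 4). This bound uses uncertain coefficients of the first stage variables.

Section 2 treats a single quadratic constraint. Section 3 presents the approximation and proves its guarantee. Section 4 gives the lower bounds, and Section 5 concludes.

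**Notations** We write $|y|$ for the Euclidean norm, $y_{\le t}=(y_1,\dots,y_t)$, and $\|U\|$ and $\|U\|_F$ for the spectral and Frobenius norms. For a random variable, $\|f\|_p$ is the $L^p$ norm. The standard normal distribution function is $\Phi$. The vector $\xi$ is uniform on $\Omega=\{-1,1\}^N$. Every function $f$ on $\Omega$ is a multilinear polynomial, and $\Pi f$ denotes its part of degree at most two, regarded as a polynomial on $\Re^N$. Relative entropy is denoted by $H(\nu|P)$. We use the variational inequality

$$
\mathrm E_\nu f\le H(\nu|P)+\ln\mathrm E_P e^{f}.\tag{2}
$$

We also use hypercontractivity [21]: a polynomial $f$ of degree at most $k$ in independent uniform signs, or in independent standard normal variables, satisfies

$$
\|f\|_4\le3^{k/2}\|f\|_2.\tag{3}
$$

## 2 Individual Constraints with Quadratic Slack

Let $\mathcal P_\kappa$ be the family of distributions on $\Re^N$ with independent components satisfying

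$$
\mathrm E\exp(\lambda\tilde z_t)\le\exp(\kappa^2\lambda^2/2)\qquad\forall\lambda\in\Re.
$$

In the terminology of [10], the components have zero mean, and their forward and backward deviations are at most $\kappa$.

### 2.1 Bounding the tail of a quadratic form

For a symmetric matrix $U$ and $L>0$, define

$$
\psi_L(U)\triangleq2\operatorname{tr}U+12\sqrt L\,\|U\|_F+24L\|U\|.
$$

The next result is a form of the Hanson–Wright inequality. We follow the proof in [23, Chapter 6] to fix the constants. Related bounds are used for quadratic chance constraints in [11].

**Proposition 1** *Suppose the distribution of $\tilde z$ is in $\mathcal P_1$.*

**(a)** *If $A$ is symmetric with zero diagonal and $\|A\|\le1/6$, then $\mathrm E\exp(\tilde z'A\tilde z)\le\exp(16\|A\|_F^2)$.*

**(b)** *If $U$ is symmetric with nonnegative diagonal, then $\mathrm P(\tilde z'U\tilde z>\psi_L(U))\le e^{-L}$.*

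**Proof :** (a) Let $\bar z$ be an independent copy of $\tilde z$, and let $g$ be an independent standard normal vector. The decoupling inequality [23, Theorem 6.1.1] states that $\mathrm EF(\tilde z'A\tilde z)\le\mathrm EF(4\tilde z'A\bar z)$ for convex $F$, zero-diagonal $A$ and independent zero mean components. Hence

$$
\mathrm Ee^{\tilde z'A\tilde z}\le\mathrm Ee^{8|A\tilde z|^2}=\mathrm Ee^{4g'A\tilde z}\le\mathrm Ee^{8|Ag|^2}=\prod_j(1-16a_j^2)^{-1/2},
$$

where the $a_j$ are the eigenvalues of $A$. Now use $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$.

(b) For $0\le d\le1/4$, we have

$$
\mathrm Ee^{d\tilde z_t^2}=\mathrm Ee^{\sqrt{2d}\,g_1\tilde z_t}\le(1-2d)^{-1/2}\le e^{2d}.
$$

The off-diagonal part of $U$ has spectral norm at most $2\|U\|$. If $\|U\|\le1/24$, part (a) and the Cauchy–Schwarz inequality therefore give

$$
\mathrm E\exp(\tilde z'U\tilde z)\le\exp(2\operatorname{tr}U+32\|U\|_F^2).
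$$

For $U\ne0$, apply this to $U/\mu$ with $\mu=\max\{24\|U\|,\sqrt{32/L}\,\|U\|_F\}$. By Markov's inequality, $\tilde z'U\tilde z$ exceeds $2\operatorname{tr}U+32\|U\|_F^2/\mu+\mu L$ with probability at most $e^{-L}$. This threshold is at most $\psi_L(U)$. ■

### 2.2 Truncating a nonnegative function

We will obtain a quadratic rule by discarding the higher degree terms of a feasible policy. The following theorem limits the damage to a nonnegative slack.

**Theorem 1** *Let $\varphi\ge0$ be a function on $\Omega$ with $\mathrm E\varphi=1$ and $\mathrm E\varphi\ln\varphi\le K$. There is a symmetric matrix $U$ with nonnegative diagonal such that*

$$
\|U\|\le1,\qquad\|U\|_F^2\le68K,\qquad\operatorname{tr}U\le70K,
$$

*and*

$$
\Pi\varphi(y)\ge\tfrac12(1-y'Uy)\qquad\forall y\in\Re^N.
$$

**Proof :** Let $\nu$ be the distribution with density $\varphi$. Put $a=\mathrm E_\nu\xi$ and $R=\operatorname{Cov}_\nu(\xi)-I$. The matrix $R+aa'=\mathrm E_\nu\xi\xi'-I$ has zero diagonal, and

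$$
\Pi\varphi(y)=1+a'y+\tfrac12y'(R+aa')y=\tfrac12+\tfrac12(1+a'y)^2+\tfrac12y'Ry.\tag{4}
$$

The eigenvalues $\lambda_j$ of $R$ are at least $-1$. Obtain $T$ from $R$ by replacing each $\lambda_j$ with $\min\{\lambda_j,1\}$, and set $U=-T$. Then $\|U\|\le1$ and $T\preceq R$, so (4) gives the required lower bound. Also $T_{tt}\le R_{tt}=-a_t^2\le0$.

Applying (2) to $a'\xi$ gives $|a|^2\le K+|a|^2/2$, that is, $|a|^2\le2K$. Let

$$
J=\operatorname{tr}(TR)=\sum_{\lambda_j\le1}\lambda_j^2+\sum_{\lambda_j>1}\lambda_j\ \ge\ \|T\|_F^2.
$$

Let $T_0$ be the off-diagonal part of $T$, so that $\|T_0\|\le2$. Apply (2) to $\xi'T_0\xi/32$ and use Proposition 1(a). This yields

$$
J+a'Ta=\mathrm E_\nu\,\xi'T_0\xi\le32K+\tfrac12\|T\|_F^2\le32K+\tfrac12J.
$$

Since $a'Ta\ge-2K$, we get $J\le68K$. Finally,

$$
\operatorname{tr}U=-\operatorname{tr}R+\sum_j(\lambda_j-1)^+\le|a|^2+J\le70K.\qquad■
$$

**Remark :** The linear term $a'y$ can be of order $K$ at the quantiles that matter. In (4) it is absorbed into a square. What remains is quadratic in $y$, so scaling $y$ by a factor of order $K^{-1/2}$ suffices, in place of $K^{-1}$.

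The bound $|a|^2\le2K$ is the classical level-one inequality; see [16]. Lower bounds on second moments over large sets, of the same nature as Theorem 1, were proved by Chakrabarti and Regev [6] and Vidick [24] for the Gap-Hamming problem. Low degree truncation of nonnegative slacks is used in [7] to prove lower bounds on linear programs.

## 3 Joint Chance Constrained Problem with Recourse

**Assumption U:** The distribution $P$ of $\tilde z$ belongs to $\mathcal P_\kappa$, and every component has variance one. In particular, $\kappa\ge1$.

Unit variance is a normalization. Correlated normal data are covered by taking $\tilde z$ to be their innovations.

Restrict each component of $w_t$ to be a polynomial of degree at most two in $z_{\le t}$. The slack of row $i$ in (1) is then $(1,z')S_i(1,z')'$, where the symmetric matrix $S_i$ is affine in $x$ and the coefficients of the rule. With $L=\ln(m/\epsilon)$, we propose the semidefinite program

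$$
\begin{aligned}
Z^Q_\epsilon=\min\quad&c'x\\
\text{s.t.}\quad&S_i\succeq\begin{pmatrix}\tau_i&0\\0&-U_i\end{pmatrix},\quad\tau_i\ge\kappa^2\psi_L(U_i),\quad\operatorname{diag}(U_i)\ge0,\qquad i=1,\dots,m,\\
&x\in X.
\end{aligned}\tag{5}
$$

Its variables are $x$, the coefficients of the rule, the scalars $\tau_i$ and the symmetric matrices $U_i$. Its size is polynomial in that of (1). Let $\mathcal Q(\epsilon)$ be the set of its feasible $x$.

**Theorem 2** *Suppose Assumption U holds and $0<\epsilon\le1/2$.*

**(a)** *Every feasible solution of (5) satisfies the joint chance constraint in (1) under every distribution in $\mathcal P_\kappa$.*

**(b)** *Suppose that either*

- *$0<\delta<1/(256\kappa^4)$ and $r=1/(16\kappa^2)$, or*
- *$\tilde z$ is standard normal, $\kappa=1$, $0<\delta<1/2$ and $r=\min\{1,\Phi^{-1}(1-\delta)/2\}$.*

*Then*

$$
\mathcal F(\rho,\delta)\subseteq\mathcal Q(\epsilon)\qquad\text{for all}\quad\rho\ge\rho_0\triangleq\frac{8\cdot10^4\,\kappa^4}{r}\sqrt{\ln(m/\epsilon)}.
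$$

**Remark :** Taking $\delta=\epsilon$ gives the tightness factor, but $\epsilon$ may also be much smaller than $\delta$. Some restriction on $\delta$ is necessary. For two uniform signs, the constraint $\tilde z_1+\tilde z_2\le0$ has risk $1/4$ at every amplitude.

The obstacle in part (b) is that a feasible policy is arbitrary on its failure event, so its polynomial coefficients carry no useful information. We first build from it a policy on $\Omega$ that never fails, and then apply Theorem 1.

### 3.1 From chance constraint to uncertainty set

Call a Borel map $v:\Re^N\to\Re^N$ *predictable* if each $v_t(z)$ depends only on $z_{\le t-1}$.

**Proposition 2** *In either case of Theorem 2(b), there is $\delta_1\in(\delta,1/2]$ such that*

$$
\mathrm P\big(v(\tilde z)'\tilde z\ge r\big)\ge\delta_1
$$

*for every predictable $v$ with $|v|\equiv1$. Moreover, $\mathrm E\tilde z_t^+\ge1/(8\kappa^2)$ for all $t$.*

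**Proof :** Let $V=v(\tilde z)'\tilde z$. Successive conditioning gives $\mathrm EV=0$, $\mathrm EV^2=1$ and $\mathrm Ee^{\lambda V}\le e^{\kappa^2\lambda^2/2}$. Integrating the tail bound $\mathrm P(|V|>u)\le2e^{-u^2/(2\kappa^2)}$ gives $\mathrm EV^4\le16\kappa^4$. By Hölder's inequality,

$$
\mathrm EV^+=\tfrac12\mathrm E|V|\ge\tfrac12(\mathrm EV^4)^{-1/2}\ge\frac1{8\kappa^2}.
$$

This applies in particular to $V=\tilde z_t$. Since $\mathrm EV^+\le r+\mathrm P(V\ge r)^{1/2}$, we may take $\delta_1=1/(256\kappa^4)$ in the first case. In the normal case $\mathrm Ee^{\lambda V}=e^{\lambda^2/2}$, so $V$ is standard normal and we take $\delta_1=1-\Phi(r)$. ■

Fix $x\in\mathcal F(\rho,\delta)$ and a policy $w$ that certifies this. Write $b=b(x)$ and $D=D(x)$. By Lusin's theorem, there is a compact set $G$ with $P(G)>1-\delta_1\ge1/2$ on which $w$ is continuous and all the constraints hold. The set

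$$
\mathcal C\triangleq\operatorname{conv}\{(y,w(y)):y\in G\}
$$

is compact, and

$$
b+\rho Dy+Bu\ge0\qquad\forall(y,u)\in\mathcal C.\tag{6}
$$

Call a map on $\Omega$ *adapted* if its $t$th component, or $t$th block, depends only on $\xi_{\le t}$. Let $\mathcal A$ be the set of maps $(Y,W):\Omega\to\mathcal C$ with both $Y$ and $W$ adapted. This set is nonempty, convex and compact. The operator $\Pi$ preserves adaptedness.

The next result says that a policy satisfying the chance constraint yields one that is robust on a ball, without using future information.

**Proposition 3** *If $v:\Omega\to\Re^N$ is adapted and $|v(\xi)|\le r$ for all $\xi$, then $(v,W)\in\mathcal A$ for some $W$.*

**Proof :** Suppose not. By separation in the space of adapted maps, there is an adapted $f$ with

$$
\mathrm Ef'Y<\mathrm Ef'v\qquad\forall(Y,W)\in\mathcal A.\tag{7}
$$

Let $u$ maximize $\mathrm Ef'u$ over adapted maps with $|u(\xi)|^2\le1$ for all $\xi$. Slater's condition holds. Hence there are multipliers $\lambda(\xi)\ge0$, vanishing outside $\Omega_1=\{\xi:|u(\xi)|=1\}$, such that

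$$
\mathrm Ef'Y=\mathrm E[\lambda\,u'Y]\qquad\text{for every adapted }Y.
$$

In particular, $\mathrm Ef'v\le r\,\mathrm E\lambda$. It suffices to find an adapted $y:\Omega\to G$ with $u(\xi)'y(\xi)\ge r$ on $\Omega_1$. Indeed, $(y,w(y))$ then belongs to $\mathcal A$ and contradicts (7). If $\Omega_1$ is empty, any constant point of $G$ will do.

Otherwise, call a prefix $\xi_{\le t}$ *live* if it extends to a point of $\Omega_1$. For $\xi\in\Omega_1$, put

$$
C(\xi)=\{y\in G:u(\xi)'y\ge r\}.
$$

Going backwards, define $C(\xi_{\le t-1})$ for a live prefix as the set of $y_{\le t-1}$ such that, for each live extension $\xi_{\le t}$, some $y_t$ satisfies $y_{\le t}\in C(\xi_{\le t})$. These sets are finite intersections of projections of compact sets, so they are compact. The set $C(\emptyset)$ is either the single point of $\Re^0$ or empty.

If $C(\emptyset)$ is nonempty, choose the $y_t$ successively so that $y_{\le t}\in C(\xi_{\le t})$ while the prefix is live. When the prefix ceases to be live, complete the components already chosen to a fixed point of $G$. This gives the required map.

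Suppose $C(\emptyset)$ is empty, and let $z\in\Re^N$. Given $z_{\le t-1}\notin C(\xi_{\le t-1})$, take the first live extension $\xi_{\le t}$ for which no value of $z_t$ puts $z_{\le t}$ in $C(\xi_{\le t})$. This defines $\xi(z)\in\Omega_1$ with $z\notin C(\xi(z))$, and $\xi_t(z)$ is a Borel function of $z_{\le t-1}$. Thus $u(\xi(z))$ is predictable, has norm one, and satisfies $u(\xi(z))'z<r$ on $G$. Proposition 2 gives $P(G)\le1-\delta_1$, a contradiction. ■

### 3.2 Responding to random signs

We next find an element of $\mathcal A$ whose scenario follows $\xi$, with a total squared error that does not grow with $N$. Put $\omega=1/(16\kappa^2)$.

**Proposition 4** *There is $(Y^1,W^1)\in\mathcal A$ with $\mathrm E|Y^1-\omega\xi|^2\le9\kappa^2$.*

**Proof :** Define

$$
h_t(y_t)=\frac{\omega}{\mathrm E\tilde z_t^+}\big(\mathbf 1\{y_t>0\}-\mathrm P(\tilde z_t>0)\big).
$$

Then $\mathrm Eh_t(\tilde z_t)=0$ and $\mathrm E\tilde z_th_t(\tilde z_t)=\omega$. By Proposition 2, the values of $h_t$ lie in an interval of length at most $1/2$ that contains zero.

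Let $\nu=P(\cdot\,|\,G)$, so that $H(\nu|P)\le\ln2$, and let $\mu_t=\mathrm E_\nu[h_t(y_t)\,|\,y_{\le t-1}]$. We define two joint distributions of $(y,\xi)$.

- Under $\hat P$, draw $y$ from $P$ and then independent signs $\xi_t$ with means $h_t(y_t)$.
- Under $\hat\nu$, draw $y$ from $\nu$ and then independent signs $\xi_t$ with means $h_t(y_t)-\mu_t$.

In both cases $\xi_t$ is uniform given $(y_{\le t-1},\xi_{\le t-1})$. Hence $\xi$ is uniform, and $(\xi_{t+1},\dots,\xi_N)$ is independent of $(y_{\le t},\xi_{\le t})$. It follows that

$$
(Y^1,W^1)\triangleq\mathrm E_{\hat\nu}\big[(y,w(y))\,\big|\,\xi\big]\in\mathcal A.
$$

Pinsker's inequality and the chain rule give $\sum_t\mathrm E_\nu\mu_t^2\le H(\nu|P)/8$. The relative entropy of a sign with mean $h-\mu$ with respect to one with mean $h$ is at most their $\chi^2$ divergence $\mu^2/(1-h^2)$. Since $|h_t|\le1/2$,

$$
H(\hat\nu|\hat P)\le H(\nu|P)+\tfrac43\sum_t\mathrm E_\nu\mu_t^2\le\tfrac76\ln2<1.\tag{8}
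$$

Under $\hat P$ and given $\xi$, the $y_t$ are independent. Each has mean $\omega\xi_t$ and density $1+\xi_th_t\le3/2$ with respect to the distribution of $\tilde z_t$. For a conditionally independent copy $\bar y_t$, Jensen's inequality gives

$$
\mathrm E_{\hat P}\big[e^{\lambda(y_t-\omega\xi_t)}\,\big|\,\xi\big]\le\mathrm E_{\hat P}\big[\cosh(\lambda(y_t-\bar y_t))\,\big|\,\xi\big]\le1+\tfrac94\big(e^{\kappa^2\lambda^2}-1\big)\le e^{9\kappa^2\lambda^2/4}.
$$

Apply (2) to the conditional distributions given $\xi$ and to linear functions of $y$. Optimizing the linear function yields

$$
|Y^1(\xi)-\omega\xi|^2\le9\kappa^2H\big(\hat\nu(\cdot|\xi)\,\big|\,\hat P(\cdot|\xi)\big).
$$

The two marginals of $\xi$ agree, so the conditional entropy on the right has mean $H(\hat\nu|\hat P)$. The result follows from (8). ■

The error $Y^1-\omega\xi$ need not lie in a ball of fixed radius. Only its part of degree at most two matters, however, and that part can be reproduced by a map that does.

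**Proposition 5** *If $e:\Omega\to\Re^N$ is adapted and $\mathrm E|e|^2\le1$, there is an adapted $v$ with $|v(\xi)|\le24$ for all $\xi$ and $\Pi v=\Pi e$.*

**Proof :** The set $\{\Pi v:v\text{ adapted},\ |v|\le24\}$ is convex and compact in the space of adapted maps of degree at most two. It suffices to show that its support function is at least one at every $f$ in this space with $\mathrm E|f|^2=1$.

By (3) and the triangle inequality in $L^2$, we have $\mathrm E|f|^4\le81$. Set

$$
v_t=\tfrac43f_t\,\mathbf 1\{|f_{\le t}|\le18\}.
$$

Then $v$ is adapted, $|v|\le24$, and

$$
\mathrm Ef'\Pi v=\mathrm Ef'v\ge\tfrac43\mathrm E\big[|f|^2\mathbf 1\{|f|\le18\}\big]\ge\tfrac43\Big(1-\frac{81}{18^2}\Big)=1.\qquad■
$$

### 3.3 Constructing the quadratic rule

**Proof of Theorem 2 :** (a) The slack of row $i$ is at least $\tau_i-\tilde z'U_i\tilde z$. By Proposition 1(b), applied to $\tilde z/\kappa$, it is negative with probability at most $\epsilon/m$. Bonferroni's inequality completes the proof.

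(b) We proceed in four steps.

*Step 1: a nominal solution with large slacks.* Define

$$
\sigma_i(y)=\max\{(b+\rho Dy+Bu)_i:(y,u)\in\mathcal C\}.
$$

This function is concave and, by (6), nonnegative on its domain. Proposition 3, applied to constant maps, shows that the domain contains the ball of radius $r$ about zero. Write $\bar\sigma_i=\sigma_i(0)$, and let $\gamma_i$ be a supergradient at zero. Then

$$
\sigma_i(y)\le\bar\sigma_i+\gamma_i'y,\qquad r|\gamma_i|\le\bar\sigma_i.\tag{9}
$$

Averaging the $m$ maximizers at $y=0$ gives a point $(0,u^0)\in\mathcal C$ whose slack in each row $i$ is at least $\bar\sigma_i/m$.

*Step 2: cancelling the error.* Let $e=Y^1-\omega\xi$ and $\alpha=r/(72\kappa)$. Apply Proposition 5 to $-e/(3\kappa)$ and multiply by $r/24$. This gives an adapted $v$ with $|v|\le r$ and $\Pi v=-\alpha\Pi e$. By Proposition 3, $(v,W^2)\in\mathcal A$ for some $W^2$. Define

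$$
(Y,W)=\frac\alpha2(Y^1,W^1)+\frac12(v,W^2)+\frac{1-\alpha}2(0,u^0)\in\mathcal A.
$$

With $\beta=\alpha\omega/2=r/(2304\kappa^3)$, we have

$$
Y=\beta\xi+\tfrac12(\alpha e+v),\qquad\Pi Y=\beta\xi.\tag{10}
$$

*Step 3: bounding the entropy of the slacks.* Let $s=b+\rho DY+BW\ge0$. Since $(1-\alpha)/2\ge1/3$, we have $\mathrm Es_i\ge\bar\sigma_i/(3m)$. By (9), (10) and Proposition 4,

$$
\|s_i\|_2\le\bar\sigma_i+\|\gamma_i'Y\|_2\le\bar\sigma_i+|\gamma_i|\Big(\beta+\frac r{48}+\frac r2\Big)\le2\bar\sigma_i\le6m\,\mathrm Es_i.
$$

If $\mathrm Es_i>0$, put $\varphi_i=s_i/\mathrm Es_i$. Jensen's inequality and $\epsilon\le1/2$ give

$$
\mathrm E\varphi_i\ln\varphi_i\le\ln\mathrm E\varphi_i^2\le\ln(36m^2)\le6L.
$$

*Step 4: truncation.* Let $\theta=1/(\rho\beta)$, and use the rule

$$
w^Q(z)=(\Pi W)(\theta z).
$$

It is quadratic and non-anticipative. By (10), the identity $\Pi s(y)=b+\rho\beta Dy+B\,\Pi W(y)$ holds between multilinear polynomials. Therefore

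$$
b+Dz+Bw^Q(z)=(\Pi s)(\theta z)\qquad\forall z\in\Re^N.
$$

If $\mathrm Es_i=0$, row $i$ vanishes identically and we take $\tau_i=0$ and $U_i=0$. Otherwise, let $U$ be the matrix of Theorem 1 for $\varphi_i$ with $K=6L$, and set

$$
\tau_i=\tfrac12\mathrm Es_i,\qquad U_i=\tau_i\theta^2U.
$$

The slack of row $i$ is at least $\tau_i-z'U_iz$ for all $z\in\Re^N$, which is equivalent to the matrix inequality in (5). Moreover,

$$
\psi_L(U)\le\big(840+12\sqrt{408}+24\big)L\le34^2L.
$$

Hence $\tau_i\ge\kappa^2\psi_L(U_i)$ whenever $34\kappa\theta\sqrt L\le1$. This holds for $\rho\ge\rho_0$, because $34\cdot2304\le8\cdot10^4$. Thus $x\in\mathcal Q(\epsilon)$. ■

For problems that can be scaled, the guarantee becomes a ratio of costs.

**Corollary 1** *Suppose the assumptions of Theorem 2(b) hold with $\delta=\epsilon$. Suppose also that $X$ is a cone, $D$ is constant, and $b(x)=Ax-d$ with $d\ge0$. Then $Z_\epsilon\le Z^Q_\epsilon\le\rho_0Z_\epsilon$.*

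**Proof :** If $(x,w)$ is feasible in (1), then $(\rho_0x,\rho_0w)$ certifies $\rho_0x\in\mathcal F(\rho_0,\epsilon)$, since $\rho_0\ge1$ and $d\ge0$. Apply Theorem 2. ■

**Remark :** The resource allocation model of [9, Section 4] has this form. Theorem 2 also covers ambiguous distributions. The solution of (5) is safe for all of $\mathcal P_\kappa$, while the competing policy need only work for one member with unit variances.

## 4 Lower Bounds

Throughout this section, $\tilde z$ is standard normal.

### 4.1 Polynomial decision rules

Let $Z^{(k)}_\epsilon$ be the value of (1) when the policy is restricted to polynomials of degree at most $k$ and the chance constraint is kept exact.

For $d\ge2$, let $V$ be a $1/2$-net of the unit sphere of $\Re^d$ with at most $5^d$ points. Its convex hull contains the ball of radius $1/2$. Split $z$ into $2^d$ blocks $z^j\in\Re^d$. We minimize a scalar $x\ge0$, where recourse variables chosen after observing $z$ must satisfy

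$$
w^j_v\ge0\quad(v\in V),\qquad\sum_{v\in V}w^j_v=x,\qquad\sum_{v\in V}w^j_v\,v=z^j,\qquad j=1,\dots,2^d.\tag{11}
$$

Writing each equation as two inequalities gives $2^d\le m\le20^d$. The problem is homogeneous, so a lower bound on a ratio of costs is also a lower bound on the tightness factor.

**Theorem 3** *For Problem (11), the following hold.*

**(a)** *If $\epsilon\ge e^{-3d}$, then $Z_\epsilon\le8\sqrt d$.*

**(b)** *If $\epsilon\le1/4$, then $Z^{(1)}_\epsilon\ge c_1d^{3/2}$ for an absolute constant $c_1>0$.*

**(c)** *If $k\ge1$ and $\epsilon\le9^{-k}/16$, then $Z^{(k)}_\epsilon\ge d/(9\sqrt k)$.*

**Proof :** (a) With $x=8\sqrt d$, the system (11) is solvable whenever all $|z^j|\le4\sqrt d$. By Gaussian concentration, this fails with probability at most $2^de^{-9d/2}\le e^{-3d}$.

In (b) and (c), the equations in (11) hold between polynomials on a set of positive measure. They therefore hold identically.

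(b) Write $w^j_v=p^j_v+(a^j_v)'z$. Each of these is nonnegative with probability at least $3/4$, so $p^j_v\ge\frac23|a^j_v|$. Let $v^{[j]}\in\Re^N$ be the vector $v$ placed in block $j$. Comparing coefficients in (11) gives

$$
\sum_vp^j_v=x,\qquad\sum_v(a^j_v)'v^{[j]}=d.
$$

Hence $x>0$, and for each $j$ there is $v$ with $p^j_v>0$ such that $t^j=a^j_v/p^j_v$ and $e^j=v^{[j]}$ satisfy

$$
(t^j)'e^j\ge d/x,\qquad|t^j|\le3/2.
$$

With probability at least $3/4$, all $(t^j)'\tilde z\ge-1$. By symmetry, $\max_j|(t^j)'\tilde z|$ has a median at most one. It is $3/2$-Lipschitz, so by the Gaussian Poincaré inequality its standard deviation is at most $3/2$. Its mean is therefore at most $5/2$.

The $e^j$ are orthonormal. Put $T_{jl}=(t^j)'e^l$, and let $g$ be a standard normal vector of dimension $2^d$. Conditioning on the projection of $\tilde z$ onto the span of the $e^j$ gives $\mathrm E\|Tg\|_\infty\le5/2$.

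The diagonal part of $T$ is the average of $\Delta T\Delta$ over diagonal sign matrices $\Delta$. Each $\|\Delta T\Delta g\|_\infty$ has the same distribution as $\|Tg\|_\infty$. By convexity,

$$
(d/x)\,\mathrm E\|g\|_\infty\le5/2.
$$

Since $\mathrm E\|g\|_\infty$ is of order $\sqrt d$, the claim follows.

(c) Let $f=w^1_v(\tilde z)$. By (3) and Hölder's inequality, $\|f\|_2\le3^k\|f\|_1$. Hence

$$
\mathrm E(-f)^+\le\sqrt\epsilon\,\|f\|_2\le\tfrac14\|f\|_1,
$$

and so $\|f\|_1\le2\mathrm Ef$. For $q=2k/(2k-1)$, interpolation gives

$$
\|f\|_q\le\|f\|_1^{1-1/k}\|f\|_2^{1/k}\le3\|f\|_1\le6\mathrm Ef.
$$

Since $\|v'\tilde z^1\|_{2k}\le\sqrt{2k}$, we conclude that

$$
d=\mathrm E|\tilde z^1|^2=\sum_v\mathrm E\big[w^1_v(\tilde z)\,v'\tilde z^1\big]\le6\sqrt{2k}\sum_v\mathrm Ew^1_v(\tilde z)\le9\sqrt k\,x.\qquad■
$$

**Remark :** Fix $k\ge2$ and $\epsilon\le9^{-k}/16$. Theorems 2 and 3 show that the worst case tightness factor of degree $k$ rules has order exactly $\sqrt{\log m}$. On Problem (11), Corollary 1 gives $Z^Q_\epsilon=O(d)$. The semidefinite program thus beats every linear rule by a factor of order $\sqrt{\log m}$, even if the joint chance constraint for that rule is handled exactly.

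### 4.2 Polynomial time algorithms

The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{\gamma n})$. We use a standard consequence: there is no constant $A$ such that, for every fixed $k$, the existence of a $k$-clique in an $n$-vertex graph can be decided in time $O(n^A)$; see [8].

Xie and Ahmed [25] prove inapproximability of the objective value for chance constrained covering problems. The next result concerns the amplitude of normal data. Its use of perfect hashing to create a gap is in the spirit of Marx [18]. We allow an additive tolerance, as a numerical solution of (5) would require.

**Theorem 4** *Fix a rational $\epsilon\in(0,1/2)$ and a positive function $\rho(m)=o(\sqrt{\log m})$. Under ETH, there is no algorithm with the following property. Given a rational instance of (1) without recourse and a tolerance $\eta>0$, it runs in time polynomial in the input size and $1/\eta$. Whenever $\mathcal F(\rho(m),\epsilon)\ne\emptyset$, it returns $x\in X$ with*

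$$
\mathrm P\big(b(x)+D(x)\tilde z\ge-\eta\mathbf 1\big)\ge1-\epsilon.
$$

**Proof :** Fix $k\ge3$ and a graph on the vertices $1,\dots,n$. Let $q=\lfloor n^{1/k}\rfloor$, choose a prime $p\in(n,2n]$, and define

$$
h_a(v)=(av\bmod p)\bmod q,\qquad a=1,\dots,p-1.
$$

Two distinct vertices collide for at most a fraction $2/q$ of the values of $a$ [14]. So for every set of at most $\sqrt q$ vertices, some $h_a$ is injective on it.

The polytope $X$ has three kinds of variables:

- for each $i=1,\dots,k$, a distribution $(x_{iv})_v$ on the vertices;
- for each $i<j$, a distribution $\pi_{ij}$ on ordered pairs of adjacent vertices, with marginals $(x_{iv})_v$ and $(x_{jv})_v$;
- for each $a$, a distribution $\nu_a$ on $\{0,\dots,q-1\}^k$ whose $(i,j)$ marginal is the image of $\pi_{ij}$ under $h_a$, for all $i<j$.

All these conditions are linear. Since $q^k\le n$, the size of $X$ is bounded by a fixed polynomial in $kn$. With $\tau=\lfloor\frac12\sqrt{\ln q}\rfloor$, the $m=kn$ uncertain rows are

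$$
x_{iv}(\tau-\tilde z_{iv})\ge0.
$$

Set $\eta=1/(k^2n)$, and let $S(x)=\{v:x_{iv}\ge\eta\text{ for some }i\}$.

Suppose the graph has a $k$-clique. The corresponding point masses give a point of $X$ with only $k$ nonzero $x_{iv}$. Its risk at amplitude $\rho(m)$ is at most $k(1-\Phi(\tau/\rho(m)))$, which tends to zero as $n\to\infty$. Hence, for large $n$, the algorithm returns a point $x\in X$ satisfying the relaxed chance constraint.

A relaxed row with $x_{iv}\ge\eta$ fails whenever $\tilde z_{iv}>\tau+1$. This event has probability $q^{-1/8+o(1)}$, and these events are independent. If $|S(x)|>\sqrt q$, the probability that all relaxed rows hold would tend to zero. For large $n$, the returned point therefore has $|S(x)|\le\sqrt q$.

Conversely, suppose some $x\in X$ has $|S(x)|\le\sqrt q$. Choose $h_a$ injective on $S(x)$, and draw $(l_1,\dots,l_k)$ from $\nu_a$. For each $i<j$, draw an edge from $\pi_{ij}$ conditionally on its endpoints having the hash values $(l_i,l_j)$. Unconditionally, this edge has distribution $\pi_{ij}$.

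Each of the $k(k-1)$ endpoints lies outside $S(x)$ with probability at most $n\eta=1/k^2$. So there is an outcome in which all of them lie in $S(x)$. By injectivity, the endpoints associated with the same index $i$ coincide. The resulting $k$ vertices form a clique.

Thus, for large $n$, we decide $k$-clique by testing whether the algorithm returns a point of $X$ with $|S(x)|\le\sqrt q$. The exponent of the running time is independent of $k$, which contradicts ETH. ■

## 5 Conclusion

For fixed recourse, independent sub-Gaussian data and a small fixed risk level, quadratic decision rules approximate the multistage joint chance constrained problem within a factor of order $\sqrt{\log m}$ in the amplitude of the disturbances. For normal data, this order is the best possible among rules of fixed degree and, under ETH, among polynomial time methods. Linear rules do not attain it, however accurately their joint chance constraint is treated.

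The constant in Theorem 2 has not been optimized and is too large to predict numerical performance, and we report no computational study. The guarantee also deteriorates with $\kappa$, so it says little about very rare, large disturbances. Finally, we do not know whether the order $\sqrt{(\log m)/k}$ suggested by Theorem 3(c) is attained when the degree $k$ grows with $m$.
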